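# The Exact Price of Corruption Robustness in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with a known structure, when an adversary with an unknown budget $C$ corrupts the feedback. Even without corruption, a consistent algorithm has regret at least $(c(\nu)-o(1))\log T$ on model $\nu$, where $c$ is the Graves–Lai constant. We determine exactly which functions $f$ admit an algorithm with regret $(f(\nu)+o(1))\log T+O_\nu(C)$ on every model. They are the functions that dominate a version of the Graves–Lai program in which each alternative model has a positive margin. The result needs no convexity, no continuity of $c$, and no unique optimal arm. For linear, generalized linear, Lipschitz and combinatorial bandits, it gives regret $(c(\nu)+o(1))\log T+O_\nu(C)$, so robustness costs nothing in the leading term. For reinforcement learning, even with three states, no robust algorithm stays within a constant factor of $c$.

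**Keywords:** Structured Bandits; Corruption; Asymptotic Optimality

## 1 Introduction

In a stochastic bandit problem, a player pulls one of $K$ arms in each of $T$ rounds. The regret is the expected reward lost relative to a best arm. The arms are often linked: their means may be linear in known features, or each arm may be a set of shared items. Graves and Lai [7], extending Lai and Robbins [13], identified how much exploration such a structure requires. Their lower bound $c(\nu)\log T$ is the standard benchmark for asymptotic optimality.

Feedback such as clicks and reviews can be manipulated. Lykouris et al. [17] model this by an adversary whose total budget $C$ is hidden from the player, and they show that an additive loss linear in $C$ is the best one can hope for.

Liu, Wang and Fang [16] ask for this robustness without overhead, meaning that nothing should be lost when $C=0$. They give the bound $O(K\log T/\Delta+C/\Delta)$ for the policy gradient algorithm SAMBA [4], where $\Delta$ is the smallest gap, and they leave linear and combinatorial bandits open. Under structure, however, $c(\nu)$ can be arbitrarily smaller than an inverse-gap bound [14]. The sharp form of their question is therefore:

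*When can one algorithm have regret $(c(\nu)+o(1))\log T+O(C)$? When it cannot, what replaces $c$?*

### 1.1 Our Main Contribution

We answer both questions, with the coefficient of $C$ allowed to depend on the model, as it does in [16].

1. **An exact characterization (Theorem 3).** We give a necessary and sufficient condition for a leading constant to be compatible with a corruption cost linear in $C$.
2. **Robustness is free for polyhedral classes (Theorem 4).** The Graves–Lai constant itself is achievable for linear bandits, combinatorial semi-bandits and other standard structures.
3. **Its price is unbounded in reinforcement learning (Theorem 5).** Every robust algorithm exceeds the Graves–Lai bound by an arbitrarily large factor on some uncorrupted three-state MDP.

Our algorithm knows $T$ but not $C$. Its coefficient of $C$ is independent of $T$, but is large and not optimized.

### 1.2 Related Work

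**Table 1.** Guarantees when $C$ is unknown. Coefficients of $C$ are omitted, and the corruption models differ in detail.

| Work | Setting | Regret when $C=0$ | Corruption term |
|---|---|---|---|
| BARBAR [8], CBARBAR [21] | unstructured, combinatorial | $O_\nu(\log^2T)$ | linear |
| Tsallis-INF [24], SAMBA [16] | unstructured | $O(K\log T/\Delta)$ | linear |
| Lee et al. [15] | linear | $O(c\log^2T)$ | linear, with a larger first term |
| [3, 11] | linear | $O(\mathrm{poly}(\dim)\log T/\Delta)$ | linear |
| [2, 5, 14] | structured | $(c+o(1))\log T$ | no guarantee |
| **This paper** | **polyhedral** | $(c+o(1))\log T$ | **linear** |
| **This paper** | **general** | $(c_\epsilon+o(1))\log T$, **tight** | **linear** |

The closest work is [1], which takes up exact asymptotic optimality under adaptive corruption for unstructured Gaussian arms. We claim no novelty for the unstructured case. For linear bandits, the closest work is [15]; see also [23] for a recent study of follow-the-regularized-leader. Corrupted reinforcement learning is studied in [18, 20], without exact constants.

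We borrow several ideas:

- The plan of estimating the model, verifying it, and falling back if verification fails appears in [14].
- Sampling at random times to dilute corruption comes from [8, 17].
- Using the reciprocal of a sampling probability as a potential comes from the analyses of SAMBA [4, 16].
- Our tests are Huber's censored likelihood ratios [10], accumulated in the manner of CUSUM [19]. Our estimator is that of Yatracos [22].

The main new steps are a way to combine infinitely many tests with fixed caps and no asymptotic loss (Lemma 9), and a converse that forces a strict margin.

## 2 Preliminaries

### 2.1 Structured Bandits

There are $K$ arms and $d$ items. A *model* $\nu=(\nu_1,\dots,\nu_d)$ assigns each item a law on a measurable space. Pulling arm $a$ reveals independent outcomes of the items in a known set $O_a$, and every item belongs to some $O_a$. Ordinary bandit feedback is the case $O_a=\{a\}$.

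The true model lies in a known class $\mathcal M$. Arm $a$ has mean reward $\mu_a(\nu)\in[0,1]$ and gap $\Delta_a(\nu)=\max_b\mu_b(\nu)-\mu_a(\nu)$. Let $A^*(\nu)$ be the set of optimal arms, and let $O^*(\nu)=\bigcup_{a\in A^*(\nu)}O_a$. Let $\Delta(\nu)$ be the smallest positive gap, or $1$ if there is none. The regret is
$$Rg_\nu(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}(\nu).$$
We write $\|\nu-\lambda\|=\max_i\mathrm{TV}(\nu_i,\lambda_i)$ and assume throughout:

- **(A1)** $\mathcal M$ is totally bounded under this distance.
- **(A2)** For some $L\ge1$, $|\mu_a(\nu)-\mu_a(\lambda)|\le L\max_{i\in O_a}\mathrm{TV}(\nu_i,\lambda_i)$ on $\mathcal M$.
- **(A3)** Each arm has a known, possibly randomized, $[0,1]$-valued *score* computed from its observation. Under $\nu$, the arms with the largest expected score are those in $A^*(\nu)$.

These hold for every class with finitely many outcomes whose rewards are functions of the observations. After rescaling $\mu$, they also hold for unit-variance Gaussian items with bounded means and additive rewards. In that case the score is the indicator of a positive reward, after adding independent noise to equalize the variances of the arms.

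### 2.2 Corrupted Bandits

Before round $t$, the adversary sees the history and chooses arbitrary laws $\nu^t=(\nu^t_i)_i$, at cost $c_t=\|\nu^t-\nu\|$. It does not see the player's fresh randomness. The outcomes of round $t$ are drawn from $\nu^t$, and $\sum_tc_t\le C$. For Bernoulli arms this is the model of [16]. For Gaussian items it includes mean shifts, since a shift $\zeta$ costs at most $|\zeta|$.

A function $f:\mathcal M\to[0,\infty)$ is **achievable** if some algorithm, given $T$ but not $C$, satisfies
$$Rg_\nu(T)\le(f(\nu)+o(1))\log T+\kappa(\nu)\,C\tag{1}$$
for every $\nu\in\mathcal M$, every $C$ and every adversary. Here $\kappa(\nu)<\infty$, and the $o(1)$ term depends only on $\nu$ and $T$.

A *margin* is any function $\epsilon:\mathcal M\to[0,1]$. Define
$$D^r(p,q)=\inf\{\mathrm{KL}(p,q'):\mathrm{TV}(q',q)\le r\},$$
$$\mathrm{Alt}_\epsilon(\nu)=\{\lambda\in\mathcal M:\ A^*(\lambda)\cap A^*(\nu)=\emptyset,\ \ \mathrm{TV}(\nu_i,\lambda_i)\le\epsilon(\lambda)\ \ \forall i\in O^*(\nu)\}.$$
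For $r>0$, the choice $q'=(1-r)q+rp$ shows that $D^r$ is finite.

Let $c_\epsilon(\nu)$ be the infimum of $\sum_{b\notin A^*(\nu)}\eta_b\Delta_b(\nu)$ over positive weights $\eta_b$ such that
$$\sum_{b\notin A^*(\nu)}\eta_b\sum_{i\in O_b}D^{\epsilon(\lambda)}(\nu_i,\lambda_i)\ \ge\ 1+\epsilon(\lambda)\qquad\forall\lambda\in\mathrm{Alt}_\epsilon(\nu).\tag{2}$$
The Graves–Lai constant is $c=c_0$. Decreasing $\epsilon$ relaxes (2), so $c_\epsilon$ is monotone in $\epsilon$, and $c\le c_\epsilon$.

We use one known algorithm as a subroutine.

**Fact 1** ([24] for a unique optimal arm, [12] in general). *There is a $K$-armed algorithm $\mathcal B$ for adaptively chosen rewards in $[0,1]$ with the following property. Let $\delta\in[0,1]^K$ have a zero entry. If the pseudo-regret of $\mathcal B$ over its horizon $T'$ is at least $\mathbb E\sum_t\delta_{a_t}-C'$, then this pseudo-regret is $O_\delta(1+\log T'+C')$.*

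We feed $\mathcal B$ the scores of (A3). Corruption moves an expected score by at most $dc_t$, so the hypothesis holds with the score gaps and $C'=2dC$. Hence $\mathcal B$ has regret $O_\nu(1+\log T'+C)$ in our sense. Stopping it early can only reduce this regret.

### 2.3 The PACE Algorithm

PACE (Probing At Capped Evidence) plays a candidate arm and occasionally probes arms to test that candidate. Its tests come from the following lemma, proved in Appendix A.1.

**Lemma 2.** *For any laws $p,q$ and any $\epsilon\in(0,1]$, there is a function $\phi$ such that*

- *$|\phi|\le\log(16/\epsilon)$;*
- *$\mathbb E_{q'}e^\phi\le1$ whenever $\mathrm{TV}(q',q)\le\epsilon/2$;*
- *$\mathbb E_p\phi\ge(1-\epsilon/16)D^{\epsilon/2}(p,q)$.*

**The list of tests.** Fix a positive margin $\epsilon$. By monotonicity we may assume $\epsilon(\lambda)\le\Delta(\lambda)/(3L)$. For each arm $a$, cover the set $\{\lambda\in\mathcal M:a\notin A^*(\lambda)\}$ by the open balls of radius $\epsilon(\lambda)/4$ around its points. By (A1), countably many of these balls suffice.

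List all their centers as $\lambda^1,\lambda^2,\dots$, with repetitions if necessary, and put $\epsilon_j=\epsilon(\lambda^j)$. If there are no centers, regret is always zero. By construction,
$$a\notin A^*(\nu)\ \Longrightarrow\ \exists j:\quad a\notin A^*(\lambda^j)\ \text{ and }\ \|\nu-\lambda^j\|\le\epsilon_j/4.\tag{3}$$

**Constants independent of $T$.** Put $g_0=\rho_0=M_0=1$ and $h_0=0$. For $j\ge1$, define
$$\Lambda_j=\frac4{\epsilon_j^2},\qquad B_j=d\log\frac{16}{\epsilon_j},\qquad g_j=\min\Big\{\frac{g_{j-1}}2,\frac{\epsilon_j}8\Big\},\qquad \rho_j=\min\Big\{\rho_{j-1},\frac{\epsilon_j}{16K\Lambda_jB_j^2}\Big\},$$
$$s_j=\frac1{1-e^{-\rho_jg_j/2}},\qquad M_j=2s_jM_{j-1},\qquad h_j=\frac{\log(s_jM_j)}{\rho_j}.$$
For $J\ge1$, let
$$\bar\Lambda_J=\max_{j\le J}\Lambda_j,\qquad r_J=\frac1J\min_{j\le J}\frac{\epsilon_j}{32K\Lambda_jB_j},$$
and let $\mathcal N_J\subset\mathcal M$ be a finite $(r_J/5)$-net. These choices give
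$$2K\Lambda_jB_jr_J\le\epsilon_j/16\quad(j\le J),\qquad K\bar\Lambda_Jr_J\le1/J.\tag{4}$$

**Parameters depending on $T$.** Put $\ell=\log T$, $T_0=\lceil\ell^5\rceil$ and $n=\lceil\sqrt\ell\rceil$. Let $J\le\ell$ be the largest positive integer with
$$K\bar\Lambda_J\le\sqrt\ell,\qquad s_JM_J\ell^{-\rho_J}\le1/J,\qquad 2d|\mathcal N_J|^2e^{-2n(r_J/5)^2}\le\ell^{-3}.\tag{5}$$
Every fixed integer eventually qualifies, so $J\to\infty$. For the finitely many $T$ for which none qualifies, or for which $2Kn>T_0$, the algorithm plays arbitrarily.

**The estimator.** For each $\lambda,\lambda'\in\mathcal N_J$ and each item $i$, fix a set on which $\lambda_i-\lambda_i'$ attains $\mathrm{TV}(\lambda_i,\lambda'_i)$. Given $n$ outcomes per item, $\hat\nu$ is the point of $\mathcal N_J$ whose largest deviation from the empirical frequencies of these sets is smallest.

> **Algorithm 1: PACE**
>
> **Stage 1 (estimate).** In each of $T_0$ rounds, *probe* (pull and record) arm $b$ with probability $2n/T_0$, for each $b$. With the remaining probability, let a copy of $\mathcal B$ with horizon $T_0$ play.
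>
> Compute $\hat\nu$ from the first $n$ probe outcomes of each item. Choose a candidate $\hat a\in A^*(\hat\nu)$ and put $\mathcal J=\{j\le J:\hat a\notin A^*(\lambda^j)\}$. Let $\phi_{j,i}$ be given by Lemma 2 for $(\hat\nu_i,\lambda^j_i,\epsilon_j)$.
>
> Writing $\eta^j_b=\min\{\eta_b,\Lambda_j\}$, minimize $\sum_b\eta_b\Delta_b(\hat\nu)$ over $\eta\in[0,\bar\Lambda_J]^K$ subject to
> $$\sum_b\eta^j_b\sum_{i\in O_b}\mathbb E_{\hat\nu_i}\phi_{j,i}\ge1+\epsilon_j/2\qquad\forall j\in\mathcal J.\tag{6}$$
> If some item has fewer than $n$ outcomes, or (6) is infeasible, go to Stage 3.
>
> **Stage 2 (monitor).** Set the *level* $m=3\log\ell$ and the *counters* $m_j=m+h_j$ for $j\in\mathcal J$. For phases $u=1,2,\dots$:
>
> 1. Play $N=\lceil e^m\rceil$ rounds. In each, probe arm $b$ with probability $\eta_b/N$, for each $b$. Otherwise pull $\hat a$ and ignore the outcome.
> 2. Test $j$ keeps each probe of $b$ with probability $\eta^j_b/\eta_b$. Let $Z_j$ be the sum of $\sum_{i\in O_b}\phi_{j,i}(Y_i)$ over the probes it keeps in this phase, where $Y_i$ are the outcomes.
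> 3. Put $y_j=m_j+Z_j-\epsilon_j/4$. Update $m\leftarrow\min\{m+2,\min_{j\in\mathcal J}y_j\}$, and then $m_j\leftarrow\min\{y_j,m+h_j\}$.
> 4. If $m<2\log\ell+u$, raise an *alarm* and go to Stage 3.
>
> **Stage 3 (fall back).** Run a fresh copy of $\mathcal B$ for the remaining rounds.

The updates maintain $m\le m_j\le m+h_j$. If phase $u$ is reached, it has at least $\ell^2e^{u-1}$ rounds. Therefore at most $\ell+2$ phases begin by round $T$. By (5), each round of Stage 2 is a probe with probability at most $\ell^{-3/2}$.

## 3 Optimal Regret under Corrupted Structured Bandits

**Theorem 3.** *Assume (A1)–(A3).*

*(a) For every positive margin $\epsilon$, and every $\nu$ with $c_\epsilon(\nu)<\infty$, PACE satisfies*
$$Rg_\nu(T)\le(c_\epsilon(\nu)+o(1))\log T+\kappa(\nu)C$$
*in the sense of (1).*

*(b) If an algorithm achieves some function $f$, then there is a positive margin $\epsilon$ such that, without corruption,*
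$$\liminf_{T\to\infty}\frac{Rg_\nu(T)}{\log T}\ge c_\epsilon(\nu)\qquad\forall\nu\in\mathcal M.$$

*Hence $f$ is achievable if and only if $f\ge c_\epsilon$ for some positive margin $\epsilon$.*

The margin of $\lambda$ may be arbitrarily small, but the same margin must work against every $\nu$. This is because, when $\lambda$ is true, the adversary chooses which $\nu$ to imitate.

We describe the two cases of the upper bound here. The full proofs are in Appendices A and B.

### 3.1 The case when the candidate is suboptimal

By (3), some test $j$ covers the true model. Its counter makes $e^{m_j}$ contract in expectation in each uncorrupted phase, and $e^{m_j}$ bounds the phase length up to a factor of two.

To prevent the contraction, the adversary must corrupt a constant fraction of the phase, which costs order $e^m$. The cap ensures that it gains at most $e^{m+2+h_j}$ in return. The extra time spent on a wrong candidate is therefore linear in $C$.

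### 3.2 The case when the candidate is optimal

Each phase now costs about $c_\epsilon(\nu)$, so the level must rise by at least one per phase on average. The caps work against this. When one counter dips, the others may be cut down, and their evidence is lost. Letting the caps grow with $T$ would remove the loss, but the coefficient of $C$ would then grow too.

The margins resolve this conflict, because every test gains slightly more than one per phase. We show by induction on $j$ that a fixed cap $h_j$ lets this surplus pay for all interactions between test $j$ and the earlier tests.

**Remark.** The surplus is also necessary. Suppose the adversary imitates $\nu$ until time $t$ and then stops. With exactly one unit of evidence per unit of $\log(\text{time})$, the player is still misled at time $s$ with probability about $t/s$. This is not summable over $s$. Appendix B turns this observation into the proof of part (b).

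## 4 Applications

### 4.1 Polyhedral classes

Call a family of laws $(P^z)_{z\in[z_-,z_+]}$ *regular* if:

- it is continuous in total variation;
- $\mathrm{KL}(P^z,P^w)$ strictly increases as $w$ moves away from $z$;
- this divergence is finite and continuous on each of the sets $\{z\le w<z_+\}$ and $\{z_-<w\le z\}$.

Examples are Bernoulli laws with means in $[0,1]$, and unit-variance Gaussians with bounded means.

A class is *polyhedral* if $\mathcal M=\{(P_i^{z_i})_i:z\in\mathcal Q\}$ for regular families $P_i$ and a polytope $\mathcal Q$. This covers linear and logistic bandits whose parameter ranges over a polytope, Lipschitz and concave bandits, combinatorial semi-bandits, and bandits with side observations.

**Theorem 4.** *For a polyhedral class satisfying (A1)–(A3), the Graves–Lai constant $c$ is achievable.*

*Proof.* By Theorem 3, it suffices to find a positive margin with $c_\epsilon\le c$.

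*Step 1: one item.* Fix a regular family and $\delta>0$. Let $w^\delta$ be the result of moving $w$ towards $z$ by $\min\{\delta,|w-z|\}$. We claim that for all small enough $\epsilon>0$, and all $z,w$,
$$\mathrm{TV}(P^z,P^w)\le\epsilon\ \Rightarrow\ w^\delta=z,\qquad D^\epsilon(P^z,P^w)\ge(1+\epsilon)\,\mathrm{KL}(P^z,P^{w^\delta}).\tag{7}$$
Both statements are trivial outside the compact set $\{|z-w|\ge\delta\}$. On that set the total variation distance is continuous and positive, which gives the first.

Suppose the second fails along a sequence $\epsilon_k\to0$. Pass to a subsequence with $(z_k,w_k)\to(z,w)$ and, by symmetry, $w_k\ge z_k+\delta$. There are laws $q_k\to P^w$ with
$$\mathrm{KL}(P^{z_k},q_k)<(1+\epsilon_k)\,\mathrm{KL}(P^{z_k},P^{w_k-\delta}).$$
Joint lower semicontinuity of KL gives $\mathrm{KL}(P^z,P^w)\le\mathrm{KL}(P^z,P^{w-\delta})<\infty$. This contradicts strict monotonicity.

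*Step 2: the margin.* Hoffman's bound [9] states that the distance to a nonempty polyhedron $\{z:Gz\le g\}$ is at most a constant times the largest constraint violation. The constant depends on $G$ but not on $g$. Hence there is a single $\chi$ such that
$$\mathrm{dist}_\infty(w,\mathcal Q\cap\mathcal R)\le\chi\,\mathrm{dist}_\infty(w,\mathcal R)$$
for every $w\in\mathcal Q$ and every axis-parallel box $\mathcal R$ that meets $\mathcal Q$.

Let $\lambda$ have parameter $w$. By continuity, choose $\delta>0$ so that every model with parameter within $\chi\delta$ of $w$ has its optimal arms in $A^*(\lambda)$. Then choose $\epsilon(\lambda)>0$ so that (7) holds for all $d$ families.

*Step 3: comparing the programs.* Let $\nu$ have parameter $z$, and suppose $\lambda\in\mathrm{Alt}_\epsilon(\nu)$. Let $\mathcal R$ be the box whose $i$-th side joins $z_i$ to $w_i^\delta$. It contains $z\in\mathcal Q$ and lies within $\delta$ of $w$. So some $w'\in\mathcal Q\cap\mathcal R$ lies within $\chi\delta$ of $w$.

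Let $\lambda'$ be the model with parameter $w'$. Its optimal arms lie in $A^*(\lambda)$. By the first part of (7), it equals $\nu$ on $O^*(\nu)$. Thus $\lambda'\in\mathrm{Alt}_0(\nu)$. By the second part of (7) and monotonicity,
$$D^{\epsilon(\lambda)}(\nu_i,\lambda_i)\ge(1+\epsilon(\lambda))\,\mathrm{KL}(\nu_i,\lambda'_i)\qquad\forall i.$$
Every $\eta$ that satisfies the Graves–Lai constraint for $\lambda'$ therefore satisfies (2) for $\lambda$. ∎

### 4.2 Reinforcement learning

Consider the following two-step MDPs. In the start state, action $a\in\{1,2\}$ pays a Bernoulli$(w_a)$ reward. It leads to state $\mathsf R$ with probability $p_a$, and to state $\mathsf L$ otherwise. These two states pay Bernoulli rewards with means $z_{\mathsf R}$ and $z_{\mathsf L}$. All six parameters range over $[0,1]$.

Each of the two policies is an arm with a single item, its trajectory. Its reward is half the total payment. Corruption is thus measured on trajectory laws.

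**Theorem 5.** *Suppose an algorithm satisfies (1) on this class for some $f$. For every $G>0$, there is an MDP $\nu$ with $c(\nu)\le1/2$ on which, without corruption, $\liminf_T Rg_\nu(T)/\log T\ge G$.*

*Proof.* Take $\epsilon$ from Theorem 3(b), and let $0<\gamma\le1/8$. Both of the following MDPs have $w_1=w_2=0$, $p_2=1$ and $z_{\mathsf L}=\frac12+\gamma$.

- $\lambda$ has $p_1=0$ and $z_{\mathsf R}=\frac12+2\gamma$, so only arm 2 is optimal.
- $\nu$ has $p_1=p:=\min\{\epsilon(\lambda),\frac12\}$ and $z_{\mathsf R}=\frac12$, so arm 2 has gap $\gamma(1-p)/2$.

A Graves–Lai alternative to $\nu$ preserves the trajectory law of arm 1, and hence $w_1,p_1,z_{\mathsf L},z_{\mathsf R}$. It must therefore satisfy $w_2+(1-p_2)\gamma>\gamma(1-p)$. Its divergence on arm 2 is
$$-\log(1-w_2)-\log p_2\ \ge\ w_2+1-p_2\ >\ \gamma(1-p).$$
So $\eta_2=1/(\gamma(1-p))$ is feasible, and $c(\nu)\le1/2$.

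On the other hand, $\mathrm{TV}(\nu_1,\lambda_1)\le p$, so $\lambda\in\mathrm{Alt}_\epsilon(\nu)$. Also
$$\mathrm{KL}(\nu_2,\lambda_2)=-\tfrac12\log(1-16\gamma^2)\le11\gamma^2.$$
Constraint (2) then gives $c_\epsilon(\nu)\ge1/(44\gamma)$. Take $\gamma$ small enough. ∎

In this example, the Graves–Lai allocation learns about $\mathsf R$ for free, through rare visits of the optimal policy. An adversary can forge those visits cheaply.

## 5 Conclusion and Future Directions

We characterized the logarithmic regret constants that are compatible with a corruption cost linear in $C$. Linear and combinatorial bandits retain their exact Graves–Lai constant, while tabular reinforcement learning does not.

Three questions remain. The first is the best coefficient $\kappa(\nu)$ for a given leading constant. The second is whether PACE has an anytime version. The third is whether its cover can be replaced by polynomially many tests for polyhedral classes.

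## A Proof of Theorem 3(a)

Fix the true model $\nu$, with $c_\epsilon(\nu)<\infty$. Constants in $O(\cdot)$ may depend on $\nu$, $\mathcal M$ and $\epsilon$, but not on $T$, $C$ or the adversary.

For each suboptimal arm $a$, fix an index $j(a)$ as in (3). Take $T$ large enough that $J\ge\max_aj(a)$ and $2Lr_J<\Delta(\nu)$. Smaller horizons are absorbed into the $o(1)$ term. For convenience, let the algorithm continue past round $T$ without corruption.

### A.1 Tests and estimates

*Proof of Lemma 2.* Put $r=\epsilon/2$. If $\mathrm{TV}(p,q)\le r$, take $\phi=0$. Otherwise identify $p$ and $q$ with densities whose sum is one everywhere.

The function $\alpha\mapsto\int(\alpha p-q)_+$ is continuous, is at most $\alpha$, and exceeds $r$ at $\alpha=1$. So it equals $r$ at some $\alpha\in[r,1)$. If $q\{p=0\}<r$, choose $\beta>1$ with $\int(q-\beta p)_+=r$. Otherwise put $\beta=\infty$.

Form a law $q^*$ from $q$ by raising it to $\alpha p$ on $\{q<\alpha p\}$ and lowering it to $\beta p$ on $\{q>\beta p\}$. When $\beta=\infty$, replace the lowering step by removing mass $r$ from $\{p=0\}$. Then $\mathrm{TV}(q^*,q)=r$.

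Let $\psi$ be $p/q$ clipped to $[1/\beta,1/\alpha]$, so that $\psi q^*=p$. The mass was moved from where $\psi=1/\beta$ to where $\psi=1/\alpha$. Hence, whenever $\mathrm{TV}(q',q)\le r$,
$$\mathbb E_{q'}\psi\le\mathbb E_q\psi+r(1/\alpha-1/\beta)=\mathbb E_{q^*}\psi=1.$$
Moreover, $0\le\psi\le1/r$ and $\mathbb E_p\log\psi=\mathrm{KL}(p,q^*)\ge D^r(p,q)$.

Take $\phi=\log\big(\epsilon/16+(1-\epsilon/16)\psi\big)$. The first two properties are immediate. The third follows from concavity of the logarithm. ∎

We next compare the run with a *clean copy*. For each round and item, draw a fresh clean outcome from $\nu_i$, maximally coupled with the actual outcome. The clean copy of a stage starts from the same state and uses the same internal coins, but reads the clean outcomes.

The adversary commits before the player's coins are drawn. So if each round of a stage is a probe with conditional probability at most $p$, then
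$$\mathbb P(\text{some probe outcome differs from its clean outcome})\le\mathbb E\sum_tp\,d\,c_t\le p\,d\,C.\tag{8}$$
The estimate, the counters and the alarm depend only on probes and coins. Outside this event they agree with the clean copy.

**Lemma 6.** *Let $\mathcal G$ be the event that $\hat\nu$ is defined and $\|\hat\nu-\nu\|\le r_J$. Then $\mathbb P(\mathcal G^c)=O((1+C)\ell^{-3})$.*

*Proof.* Consider the clean copy, and put $r=r_J/5$. By Chernoff's bound, every arm is probed at least $n$ times, except with probability $Ke^{-n/4}$. By Hoeffding's bound and (5), all the empirical frequencies used by the estimator are accurate to within $r$, except with probability $\ell^{-3}$.

On these events, a net point $\lambda$ within $r$ of $\nu$ has deviation at most $2r$, and so does $\hat\nu$. The sets attached to the pair $(\hat\nu,\lambda)$ give $\|\hat\nu-\lambda\|\le4r$. Thus $\|\hat\nu-\nu\|\le5r$.

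Finally, (8) with $p=2Kn/T_0$ adds $O(C\ell^{-9/2})$ to the failure probability. ∎

### A.2 When the candidate is suboptimal

**Lemma 7.** *Conditional on any outcome of Stage 1 with $\hat a\notin A^*(\nu)$, the expected length of Stage 2 is $O(\ell^3+C)$.*

*Proof.* Let $j=j(\hat a)$, which belongs to $\mathcal J$. Call round $t$ *bad* if $c_t>\epsilon_j/4$. There are at most $4C/\epsilon_j$ bad rounds.

Consider a phase of length $N$ that starts at level $m$. Let $z_t$ be the contribution of round $t$ to $Z_j$, and condition on the past and on $\nu^t$.

- If $t$ is not bad, then $\|\nu^t-\lambda^j\|\le\epsilon_j/2$. Lemma 2 and independence of the items give $\mathbb Ee^{z_t}\le1$.
- In every round, $|z_t|\le B_j$ and $\mathbb P(z_t\ne0)\le K\Lambda_j/N$. Hence $\mathbb Ee^{z_t}\le e^{R/N}$, where $R=K\Lambda_je^{B_j}$.

Let $V$ be the number of bad rounds in the phase. Then $\mathbb Ee^{Z_j-RV/N}\le1$, conditional on the start of the phase. Let $m'_j$ be the updated counter.

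*Case 1: $RV\le\epsilon_jN/8$.* Here $e^{m'_j}\le e^{y_j}\le e^{m_j-\epsilon_j/8}e^{Z_j-RV/N}$.

*Case 2: $RV>\epsilon_jN/8$.* Here $e^{m'_j}\le e^{m+2+h_j}\le e^{2+h_j}N\le R'V$, where $R'=8Re^{2+h_j}/\epsilon_j$.

Together, the two cases give
$$\mathbb Ee^{m'_j}\le e^{-\epsilon_j/8}e^{m_j}+R'\,\mathbb EV.$$
Let $m_j(u)$ be the counter after phase $u$. Summing over the phases that are run, and using monotone convergence,
$$(1-e^{-\epsilon_j/8})\;\mathbb E\sum_{u\text{ run}}e^{m_j(u-1)}\le e^{h_j}\ell^3+4R'C/\epsilon_j.$$
Phase $u$ has at most $2e^{m_j(u-1)}$ rounds. The index $j$ is one of at most $K$ indices determined by $\nu$, so the constants do not depend on $T$. ∎

### A.3 When the candidate is optimal

**Lemma 8.** *On $\mathcal G$, the candidate is optimal, (6) is feasible, and the chosen $\eta$ satisfies*
$$\sum_b\eta_b\Delta_b(\nu)\le c_\epsilon(\nu)+4L/J.$$

*Proof.* By (A2), every gap is estimated to within $2Lr_J<\Delta(\nu)$, so $\hat a\in A^*(\nu)$.

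Let $\eta^*$ be feasible for (2). Put $\tilde\eta_b=\min\{\eta^*_b,\bar\Lambda_J\}$ for suboptimal arms, and $\tilde\eta_b=\bar\Lambda_J$ for optimal arms. Write $\tilde\eta_b^j=\min\{\tilde\eta_b,\Lambda_j\}$. We claim that for each $j\in\mathcal J$,
$$\sum_b\tilde\eta^j_b\sum_{i\in O_b}D^{\epsilon_j/2}(\nu_i,\lambda^j_i)\ge1+\epsilon_j.\tag{9}$$

*Case 1: some arm with $\tilde\eta_b\ge\Lambda_j$ has an item with $\mathrm{TV}(\nu_i,\lambda^j_i)>\epsilon_j$.* By Pinsker's inequality, this term alone is at least $\Lambda_j\cdot2(\epsilon_j/2)^2=2$.

*Case 2: there is no such arm.* Then $\nu$ and $\lambda^j$ are within $\epsilon_j$ on every item of $O^*(\nu)$. For each $a\in A^*(\nu)$, (A2) gives
$$\mu_a(\lambda^j)\le\mu_{\hat a}(\lambda^j)+2L\epsilon_j<\max_b\mu_b(\lambda^j),$$
because $\hat a\notin A^*(\lambda^j)$ and $2L\epsilon_j<\Delta(\lambda^j)$. So $\lambda^j\in\mathrm{Alt}_\epsilon(\nu)$.

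Every arm that contributes to its constraint (2) has an item at distance more than $\epsilon_j$. Such an arm has $\tilde\eta_b<\Lambda_j$, and hence $\tilde\eta^j_b=\eta^*_b$. Since $D^{\epsilon_j/2}\ge D^{\epsilon_j}$, (9) follows.

We now transfer (9) to $\hat\nu$. Let $\phi'$ be given by Lemma 2 for $(\nu_i,\lambda^j_i,\epsilon_j)$. The inequality $\mathrm{KL}(p,q')\ge\mathbb E_p\phi'-\log\mathbb E_{q'}e^{\phi'}$ gives
$$D^{\epsilon_j/2}(\hat\nu_i,\lambda^j_i)\ge\mathbb E_{\hat\nu_i}\phi'\ge\mathbb E_{\nu_i}\phi'-2B_jr_J/d.$$
Applying the last property of Lemma 2 to both $\phi_{j,i}$ and $\phi'$,
$$\mathbb E_{\hat\nu_i}\phi_{j,i}\ge(1-\epsilon_j/8)\,D^{\epsilon_j/2}(\nu_i,\lambda^j_i)-2B_jr_J/d.$$
By (9) and (4), the left side of (6) at $\tilde\eta$ is at least
$$(1-\epsilon_j/8)(1+\epsilon_j)-\epsilon_j/16\ge1+\epsilon_j/2.$$
So $\tilde\eta$ is feasible. Comparing it with the minimizer $\eta$, and using the accuracy of the gaps twice,
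$$\sum_b\eta_b\Delta_b(\nu)\le\sum_{b\notin A^*(\nu)}\eta^*_b\Delta_b(\nu)+4LK\bar\Lambda_Jr_J.$$
Apply (4) and take the infimum over $\eta^*$. ∎

The next lemma controls the evidence lost to the caps. Let $\xi_j(u)$, for $0\le j\le J$ and $u\ge1$, be random variables adapted to a filtration $(\mathcal F_u)$, with $\xi_0\equiv1$.

A *labelled partition* of an integer interval $(u,v]$ divides it into nonempty consecutive segments, each with a label. A segment $I$ with label $j$ costs $h_j+\sum_{w\in I}\xi_j(w)$. Let $F_k(u,v)$ be the least total cost using labels in $\{0,\dots,k\}$, with $F_k(u,u)=0$.

**Lemma 9.** *Suppose that $\mathbb E[e^{-\rho_j\xi_j(u)}\mid\mathcal F_{u-1}]\le e^{-\rho_jg_j}$ for all $j$ and $u$. Then, for every $x\ge0$,*
$$\mathbb P\big(\exists v:\ F_J(0,v)<-x\big)\le s_JM_Je^{-\rho_Jx}.$$

*Proof.* We prove by induction on $k$ that, for all $u\le v$,
$$\mathbb E[e^{-\rho_kF_k(u,v)}\mid\mathcal F_u]\le M_ke^{-\rho_kg_k(v-u)/2}.\tag{10}$$
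For $k=0$ this holds because $F_0(u,v)=v-u$.

For $k\ge1$, write $\rho=\rho_k$ and $g=g_k$. We bound the conditional expectation of $e^{-\rho\cdot\text{cost}}$ for two kinds of pieces, each of length $l$.

- For a block partitioned optimally with labels below $k$, it is at most $M_{k-1}e^{-\rho gl}$. This follows from the induction hypothesis and Jensen's inequality, since $\rho\le\rho_{k-1}$, $g\le g_{k-1}/2$ and $M_{k-1}\ge1$.
- For a segment with label $k$, it is at most $e^{-\rho h_k}e^{-\rho gl}$.

A partition with $p$ segments of label $k$ alternates these segments with $p+1$ possibly empty blocks of smaller labels. Bound $e^{-\rho F_k(u,v)}$ by the sum over $p$ and over the $2p+1$ lengths, which total $v-u$. Apply the tower property to each term.

Take out the common factor $e^{-\rho g(v-u)/2}$, and then sum each length freely, using $\sum_{l\ge0}e^{-\rho gl/2}=s_k$. This gives
$$\mathbb E[e^{-\rho F_k(u,v)}\mid\mathcal F_u]\le e^{-\rho g(v-u)/2}\,s_kM_{k-1}\sum_{p\ge0}\big(s_k^2M_{k-1}e^{-\rho h_k}\big)^p.$$
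The ratio of this series is $1/2$ by the definition of $h_k$. Since $M_k=2s_kM_{k-1}$, (10) follows. Markov's inequality and a sum over $v$ complete the proof. ∎

**Lemma 10.** *Conditional on any outcome of Stage 1 in $\mathcal G$, an alarm has probability at most $1/J+dC\ell^{-3/2}$.*

*Proof.* By (8), it suffices to prove the bound $1/J$ for the clean copy of Stage 2.

In phase $u$, put $\xi_j(u)=Z_j-\epsilon_j/4-1$ for $j\in\mathcal J$. Put $\xi_j(u)=1$ for all other $j$, and for all $u$ after an alarm. These constant values satisfy the hypothesis of Lemma 9.

For $j\in\mathcal J$, let $z$ be the contribution of one round to $Z_j$. By (6) and (4),
$$\mathbb Ez\ge\frac{1+7\epsilon_j/16}N,\qquad\mathbb Ez^2\le\frac{K\Lambda_jB_j^2}N,\qquad|\rho_jz|\le1.$$
Use $e^{-y}\le1-y+y^2$ for $|y|\le1$, and multiply over the $N$ rounds. This gives
$$\log\mathbb E[e^{-\rho_j\xi_j(u)}\mid\mathcal F_{u-1}]\le\rho_j\Big(\frac{\epsilon_j}4-\frac{7\epsilon_j}{16}+\frac{\epsilon_j}{16}\Big)=-\frac{\rho_j\epsilon_j}8\le-\rho_jg_j.$$
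So Lemma 9 applies.

Let $X(u)$ and $X_j(u)$ be the level and the counter after phase $u$, each minus $3\log\ell+u$. We claim that:

- $X(u)$ is the cost of a labelled partition of $(0,u]$;
- $X_j(u)=X(u')+h_j+\sum_{w\in(u',u]}\xi_j(w)$ for some $u'\le u$.

Both hold at $u=0$. The updates read
$$X(u+1)=\min\Big\{X(u)+1,\ \min_{j\in\mathcal J}\big(X_j(u)+\xi_j(u+1)\big)\Big\},$$
$$X_j(u+1)=\min\big\{X_j(u)+\xi_j(u+1),\ X(u+1)+h_j\big\}.$$
In the first minimum, each term is the cost of a partition whose last label is $0$ or $j$. In the second, we either keep $u'$ or take $u'=u+1$. The claim follows by induction.

Thus $X(u)\ge F_J(0,u)$. An alarm means that $X(u)<-\log\ell$. By Lemma 9 and (5), this has probability at most $s_JM_J\ell^{-\rho_J}\le1/J$. ∎

### A.4 Main proof of Theorem 3(a)

We split the regret into four parts.

*Stage 1.* The probes cost at most $2Kn$ in expectation, and $\mathcal B$ costs $O(\log T_0+C)$. The total is $O(\sqrt\ell+C)$.

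*Probes in Stage 2.* At most $\ell+2$ phases matter. The probes of each phase have expected cost $\sum_b\eta_b\Delta_b(\nu)$, which is always at most $\sqrt\ell$ by (5). By Lemmas 6 and 8, the total is at most
$$(\ell+2)\Big(c_\epsilon(\nu)+\frac{4L}J+\sqrt\ell\;\mathbb P(\mathcal G^c)\Big)=c_\epsilon(\nu)\,\ell+O(\ell/J+1+C).$$

*Other rounds of Stage 2.* These incur regret only if $\hat a$ is suboptimal, which implies $\mathcal G^c$. By Lemmas 6 and 7, they cost $O(\ell^3\,\mathbb P(\mathcal G^c)+C)=O(1+C)$.

*Stage 3.* By Lemmas 8 and 10, this stage is reached with probability at most $\mathbb P(\mathcal G^c)+1/J+dC\ell^{-3/2}$. If reached, it costs $O(\ell+C)$. Its expected cost is therefore $O(\ell/J+1+C)$.

Adding the four parts,
$$Rg_\nu(T)\le c_\epsilon(\nu)\log T+O\Big(\frac{\log T}J+\sqrt{\log T}+C\Big).$$
Since $J\to\infty$, this proves part (a). ∎

## B Proof of Theorem 3(b)

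Suppose an algorithm satisfies (1). For each $\lambda\in\mathcal M$, define
$$W(\lambda)=\frac{2\kappa(\lambda)+1}{\Delta(\lambda)},\qquad k_0(\lambda)=\lceil32W(\lambda)\rceil,\qquad\epsilon(\lambda)=2^{-k_0(\lambda)}.$$

Fix $\nu$, and let $P$ be the law of the uncorrupted run on $\nu$. Write $\ell=\log T$. The regret under $P$ is $O(\ell)$. We can therefore choose a sequence of horizons that attains $\liminf Rg_\nu(T)/\ell$ and along which
$$\mathbb E_P[\text{pulls of }b]/\ell\to\eta_b<\infty\qquad\forall b\notin A^*(\nu).$$
It suffices to show that $\eta$ satisfies (2), since zero entries can be raised by arbitrarily small amounts.

Fix $\lambda\in\mathrm{Alt}_\epsilon(\nu)$, and drop the argument $\lambda$ from $W$, $k_0$ and $\epsilon$. Choose laws $\lambda'_i$ within $\epsilon$ of $\lambda_i$, with $\mathrm{KL}(\nu_i,\lambda'_i)<\infty$, and with $\lambda'_i=\nu_i$ for $i\in O^*(\nu)$. Define
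$$I(s,t]=\sum_{b\notin A^*(\nu)}\mathbb E_P\big[\text{pulls of }b\text{ in }(s,t]\big]\sum_{i\in O_b}\mathrm{KL}(\nu_i,\lambda'_i).$$

**Lemma 11.** *For all large $T$ and every integer $t\in[\ell^2,2^{-k_0}T]$, there is $k\in\{1,\dots,k_0\}$ such that*
$$I(t,2^kt]\ge(1+1/k_0)\log2^k.$$

*Proof.* Let the true model be $\lambda$. The adversary presents $\nu$ up to round $t$, then $\lambda'$ up to round $2^{k_0}t$, and then stops corrupting. Its cost is at most $t+\epsilon2^{k_0}t=2t$. Let $Q$ be the law of this run.

By (1), the regret under $Q$ is at most $(f(\lambda)+1)\ell+2\kappa(\lambda)t\le(2\kappa(\lambda)+1)t$ for large $T$. Let $S$ be the number of pulls of arms in $A^*(\nu)$. Each such pull costs at least $\Delta(\lambda)$, so $\mathbb E_QS\le Wt$.

Let $E_k$ be the event that at least half of the first $2^kt$ pulls lie in $A^*(\nu)$. Considering the largest $k$ for which $E_k$ holds shows that
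$$\sum_{k=1}^{k_0}2^{k-1}t\,\mathbf 1_{E_k}\le2S.$$
So some $k$ satisfies $2^{k-1}Q(E_k)\le2W/k_0\le1/16$, that is, $Q(E_k)\le2^{-k-3}$.

Under $P$, suboptimal arms are pulled $O(\ell)$ times in expectation. Since $t\ge\ell^2$, Markov's inequality gives $P(E_k)\ge1-O(1/\ell)$, uniformly in $t$.

By the chain rule, $I(t,2^kt]$ is the divergence $\mathrm{KL}(P,Q)$ restricted to the first $2^kt$ rounds. The data-processing inequality, used as in [6], gives for large $T$
$$I(t,2^kt]\ge P(E_k)\log\frac1{Q(E_k)}-\log2\ge(k+1)\log2.$$
Since $k\le k_0$, the lemma follows. ∎

Start at $t=\lceil\ell^2\rceil$ and apply Lemma 11 repeatedly, each time replacing $t$ by $2^kt$, until $t>2^{-k_0}T$. The resulting intervals are disjoint and lie in $(0,T]$, so
$$I(0,T]\ge\Big(1+\frac1{k_0}\Big)\log\frac{2^{-k_0}T}{\lceil\ell^2\rceil}.$$
Dividing by $\ell$ and passing to the limit gives
$$\sum_{b\notin A^*(\nu)}\eta_b\sum_{i\in O_b}\mathrm{KL}(\nu_i,\lambda'_i)\ge1+\frac1{k_0}\ge1+\epsilon.$$

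Finally, take the infimum over each $\lambda'_i$ with $i\notin O^*(\nu)$. For $i\in O^*(\nu)$, both $\mathrm{KL}(\nu_i,\lambda'_i)$ and $D^\epsilon(\nu_i,\lambda_i)$ are zero. We obtain (2) for $\lambda$, which was an arbitrary member of $\mathrm{Alt}_\epsilon(\nu)$. ∎
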